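# An Approximation Scheme for Multicomponent Replacement Based on Compact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the components of a machine share a setup cost, every stop is an opportunity to replace parts that still work. Choosing those parts is a Markov decision process (MDP) whose numbers of states and actions are both exponential in the number of components. This paper shows that the problem can nevertheless be solved to any fixed relative accuracy in polynomial time. For components that fail independently, with arbitrary nondecreasing failure rates, it presents an algorithm whose policy has a long-run average cost within a factor $1+\varepsilon$ of the optimum over all policies. The running time is a fixed polynomial in the size of the input, multiplied by a factor that depends only on $\varepsilon$. The algorithm sorts the components by time scale and replaces each scale with a compact model whose size is independent of the instance. The guarantee extends to discounted costs when the horizon is long compared with the lifetimes. Computing the optimal cost exactly is shown to be #P-hard.

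## 1. Introduction

Opening a machine often costs more than the part that has to be changed. Once an engine is in the workshop, it may therefore be wise to replace components that have some life left. Doing so too readily wastes good parts, and doing so too rarely brings the engine back too soon.

This trade-off is known as the *multicomponent*, or *opportunistic*, *replacement problem*, and it has been studied since the 1960s (Radner & Jorgenson, 1963; Barlow & Proschan, 1965). It is easy to formulate as an MDP and hard to solve. A state lists the ages of all components, an action is a subset of them, and optimal policies need not have a simple threshold form (Özekici, 1988).

Barreto, Pineau, and Precup (2014) used this problem to test *policy iteration based on stochastic factorization* (PISF), a method that replaces an MDP with a smaller one defined on artificial states. They obtained good policies for up to seven components, and asked how often problems of real interest have a structure that permits such a reduction. Their method still visits every state-action pair, so its cost remains exponential in the number of components.

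The main contribution of this paper is an algorithm that removes this exponential dependence and is provably near-optimal. It applies to components that fail independently and do not improve with age. Nothing is assumed about the number of components, the ratios between their costs or lifetimes, or the shape of their failure rates. No polynomial-time approximation scheme appears to have been known for the stochastic problem. The result concerns complexity and is not a practical method, since the dependence on $1/\varepsilon$ is triply exponential.

The main difficulty is that components with very different lifetimes interact. A failure of a long-lived component gives the short-lived ones a free stop. Simultaneous failures share one setup, so it may even pay to let many components wear out together. The proof shows that the influence of all slower components on the faster ones can be summarized by one number, their total failure rate. This makes it possible to run dynamic programming over time scales.

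Section 2 defines the problem and explains why a direct factorization is not enough. Section 3 states the main theorem and builds a model with separated time scales. Section 4 solves that model and turns the solution into a policy. Section 5 treats discounting and exact solutions, Section 6 discusses related work, and Section 7 concludes.

## 2. Background

This section fixes the notation, defines the problem, and describes a device used in most of the proofs.

### 2.1 Notation

Throughout the paper $\delta$ is the reciprocal of an integer and is smaller than a suitable absolute constant. The following quantities depend only on $\delta$:

$$M=\delta^{-2},\quad J=\delta^{-3},\quad Q=\delta^{-4},\quad H=Q^{2J+2},\quad \theta=\frac{2H}{\delta^{2}},\quad \eta=\frac{1}{50\,\theta H^{2}}.$$

Since $1-e^{-x}\ge x/(1+x)$, every $\Lambda\in[0,\infty]$ satisfies

$$\min(\Lambda,1/\delta)\le \tfrac{2}{\delta}\,(1-e^{-\Lambda}).\tag{1}$$

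The inequality $e^{-1/\delta}\le\delta$ will also be used. Constants hidden by $O(\cdot)$ are absolute. Arithmetic operations, exponentials, logarithms, and random draws count as one operation each.

### 2.2 The Multicomponent-Replacement Problem

**Definition 1.** *An* asset *consists of $n$ components, a setup cost $c_0\ge0$, and a failure fee $R_f\ge 0$. Component $j$ has a lifetime $l_j\in\mathbb N^+$, a replacement cost $c_j>0$, failure probabilities $p_j(a)\in[0,1]$, and operating costs $o_j(a)\ge0$. The last two are given as tables over the ages $a=0,\dots,l_j-1$ and are nondecreasing in $a$.*

A period starts with ages $a_j<l_j$ and proceeds as follows.

1. The cost $\sum_j o_j(a_j)$ is paid, and each component fails independently with probability $p_j(a_j)$.
2. All ages increase by one.
3. The decision maker replaces a set of components, resetting their ages to zero. The set must contain every component that has failed or reached age $l_j$.
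4. Each replaced component costs $c_j$. The setup cost $c_0$ is added if the set is nonempty, and the fee $R_f$ is added if any component has failed.

A surcharge $d_j$ on each failure of component $j$ can be included by adding $d_jp_j(a)$ to $o_j(a)$.

This is the cost structure of Barreto et al. (2014, Section 5.1), with operating costs added and with arbitrary monotone failure probabilities in place of linear ones. There are two other differences. Their term making failure probabilities depend on the other components is absent here. Also, a failure in the last period of a lifetime incurs the fee here, while they count it as an expiry.

Let $g^*$ be the least long-run average expected cost per period. Any state can be turned into the new asset in one step. Hence $g^*$ does not depend on the initial state, and a stationary deterministic policy attains it even among randomized history-dependent policies (Puterman, 1994, Chaps. 8–9).

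Write $l=\max_j l_j$ and $R=c_0+R_f$. If $R=0$ the components can be treated separately, so it is assumed that $R>0$. For $a\ge l_j$ set $p_j(a)=1$ and $o_j(a)=\infty$. The *hazard* of component $j$ is $h_j(a)=-\ln(1-p_j(a))$, and the *load* of a period is $\Lambda=\sum_jh_j(a_j)$. Some component fails with probability $1-e^{-\Lambda}$, and the setup and fee then amount to $R$. A period is *saturated* if $\Lambda\ge1/\delta$.

### 2.3 The Limits of a Direct Factorization

PISF approximates each transition matrix $\mathbf P^a$ by a product $\mathbf D^a\mathbf K$ of stochastic matrices with inner dimension $m$. Its error bound is governed by $\max_a\|\mathbf P^a-\mathbf D^a\mathbf K\|_\infty$, the largest $\ell_1$ error in a row. For reliable components this error cannot be small unless $m$ is exponential.

**Proposition 1.** *Suppose that, at all ages, the probability that nothing fails in a period is at least $\alpha$. If $\max_a\|\mathbf P^a-\mathbf D^a\mathbf K\|_\infty\le\alpha$, then $m\ge\frac{\alpha}{2}\prod_jl_j$.*

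*Proof.* Each of the $\prod_j l_j$ age vectors is produced by some state-action pair. The row of that pair puts mass at least $\alpha$ on the state in which all these ages have increased by one, and these states are distinct. The approximating row puts mass at least $\alpha/2$ there, so the corresponding column of $\mathbf K$ sums to at least $\alpha/2$. All entries of $\mathbf K$ sum to $m$. □

The compact models of this paper will therefore approximate costs, and not transition probabilities.

### 2.4 Imitation

The controller of one process can run a private simulation of a second process under a given policy. At each step it fixes a joint law for the two outcomes that has the correct marginals. It observes its own outcome and draws the simulated one from the conditional law. Acting on the simulation is then a legitimate randomized policy, and the first process is said to *imitate* the second.

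For example, an asset can imitate an older copy of itself at no greater cost. By monotonicity the failures can be coupled so that each true failure is also a simulated one, and the controller replaces whatever the simulation replaces.

## 3. Replacement Based on Time Scales

This section and the next prove the following result.

**Theorem 1.** *There is an algorithm that, given an asset and $\varepsilon>0$, returns a randomized policy with finite memory and a number $U\le(1+\varepsilon)g^*$ such that the policy has average cost at most $U$. The algorithm, and each decision of the policy, take $f(\varepsilon)\,\sigma^{O(1)}$ operations, where $\sigma$ is the size of the input and $f$ depends only on $\varepsilon$.*

The present section assigns a time scale to each component. It then defines two simplified models and shows that their optimal costs are not much larger than $g^*$.

### 3.1 Time Scales

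For $j\ge1$ let $\rho_j(a)=(R+c_j)p_j(a)+o_j(a)$. This bounds the expected cost of running component $j$ for one period at age $a$ and replacing it if it fails. The setup is treated as component $0$, with $\rho_0(a)=\sum_{j\ge1}\rho_j(a)$.

**Definition 2.** *For $j=0,\dots,n$, the* time scale *$t_j$ is the least integer $a\ge1$ with $a\rho_j(a)>c_j$, and the* weight *is $w_j=c_j/t_j$. The total weight is $W=\sum_{j=0}^n w_j$.*

One has $t_j\le l_j$ for $j\ge 1$, and $t_0\le\min_jl_j$. Monotonicity gives

$$\rho_j(a)\ge w_j\ \text{ if } a\ge t_j,\qquad\quad \rho_j(a)\le 2w_j\ \text{ if } a<t_j \text{ and } t_j\ge2.\tag{2}$$

Let $g_j$ be the optimal average cost of component $j$ alone when $c_0=R_f=0$. It is found by trying every replacement age. Let $\pi_0$ be the policy that runs each component in this way. Its average cost is at most $U_0=R+\sum_jg_j$.

**Proposition 2.** *(i) Either $U_0\le g^*/(1-2\delta)$ or $W\le5g^*/\delta^2$. (ii) If $t_0\ge2$, then $g^*\le4W$.*

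*Proof.* Run an optimal stationary policy, and let $\beta$ be the long-run expected fraction of unsaturated periods. The replacement and operating costs of component $j$ average at least $g_j$. If $\beta<\delta$, setups and fees average at least $(1-\delta)^2R$, and so $g^*\ge(1-2\delta)U_0$.

Suppose that $\beta\ge\delta$. Let $\nu_j$ be the frequency of replacements of $j$, let $\nu_0$ be that of setups, and put $a_0=\min_{j\ge1}a_j$. Periods with $a_j<t_j$ have frequency at most $t_j\nu_j$. By (2),

$$\beta w_j\le c_j\nu_j+\big\langle \rho_j(a_j)\big\rangle ,$$

where $\langle\cdot\rangle$ is the long-run expected average with saturated periods counted as zero. Now $\sum_{j\ge0}c_j\nu_j\le g^*$ and $\rho_0(a_0)\le\sum_{j\ge1}\rho_j(a_j)$. Since $p_j\le h_j$, inequality (1) gives $\langle\sum_{j\ge1}\rho_j(a_j)\rangle\le 2g^*/\delta$. Summing over $j$ yields $\delta W\le g^*+4g^*/\delta$, which proves (i).

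For (ii), replace component $j$ when it fails and at all multiples of the largest power of two not exceeding $\max(t_0,t_j)$. The planned setups and replacements cost at most $2W$ per period. By (2), the remaining costs are at most $2w_j$ for each component with $t_j\ge t_0$, and at most $2w_0$ for all the others together. □

Thus, unless $\pi_0$ is already near-optimal, any cost of $O(\delta^3W)$ per period is negligible.

### 3.2 Separating the Time Scales

Let $T=c_0/W$, so that $T\le t_0$. Set $L_0=Q\lfloor T/Q^2\rfloor$ if $T\ge Q^2$, and $L_0=1$ otherwise. In both cases $T\le Q^2L_0$, and if $L_0>1$ then $QL_0\le T$. For an offset $s\in\{0,\dots,J-1\}$ define

$$L_i=Q^{4+2s+2J(i-1)}L_0\qquad(i\ge1).$$

Component $j$ is *loose* if $L_i/Q<t_j\le QL_i$ for some $i\ge1$. These intervals are disjoint for distinct pairs $(s,i)$. Fix an offset for which the loose components have total weight at most $W/J=\delta^3W$. They will be handled separately in Section 4.3.

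The other components are divided into *bands*. Band $0$ contains those with $t_j\le L_1/Q$, and band $i\ge1$ contains those with $QL_i<t_j\le L_{i+1}/Q$. Let $I$ be the least $i\ge1$ with $L_i\ge Ql$. The bands are then $0,\dots,I-1$, with $I=O(1+\log l)$, $L_I\le HQl$, and $L_{i+1}/L_i\le H$. If $C_i$ is the sum of the replacement costs in band $i$, then

$$\sum_i\frac{C_i}{L_{i+1}}\le\frac WQ,\qquad \frac{c_0}{L_1}\le\frac{W}{Q^2}.\tag{3}$$

Time is divided into consecutive intervals of $L_i$ periods, called *$i$-cells*. A component of band $i$ will have a *model age* $k$ counted in $i$-cells, and its wear will be delayed by $M$ cells. If $L_i>1$, put

$$\hat h_j(k)=h_j((k-M)L_i),\qquad \hat o_j(k)=o_j((k-M)L_i)\qquad (k\ge M),$$

and $\hat h_j(k)=\hat o_j(k)=0$ for $k<M$. If $L_i=1$, which can happen only in band $0$, put $\hat h_j=h_j$ and $\hat o_j=o_j$.

**Definition 3.** *The* cell model *lasts $L_I$ periods and starts with all model ages equal to zero. Its rules are as follows.*

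- *In each period, component $j$ costs $\hat o_j(k_j)$ and* breaks *independently with probability $1-e^{-\hat h_j(k_j)}$. A period with a break is* charged *and costs $R$. A broken component stays in place, with the same hazard, until its cell ends.*
- *At the end of an $i$-cell, the model ages in band $i$ increase by one and the band may be* serviced. *A service renews a chosen set of components, at cost $c_j$ each. Components that broke during the cell must be renewed.*
- *A service of band $0$ costs an additional $c_0$ if the $0$-cell had no charged period. Other services have no additional cost.*
- *At the end of an $(i+1)$-cell, the service is omitted and all of band $i$ is renewed automatically, at cost $C_i$.*

The words "break" and "renew" will refer to models, while "fail" and "replace" refer to the asset. Let $g_{\rm cell}$ be the least expected cost per period in the cell model.

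**Proposition 3.** $g_{\rm cell}\le(1+8\delta)g^*+W/Q$.

*Proof.* Repeat the cell model indefinitely, and let it imitate the whole asset under an optimal policy. At the end of each cell it renews the components of the corresponding band that were replaced during that cell. Let $\Lambda_t$ be the asset's load in period $t$, and put $\varphi_t=1-e^{-\Lambda_t}$.

Call a component a *ghost* in a period if it has already been replaced during its current cell. Ghosts exist only when $L_i>1$. The *window* of an $i$-cell consists of the $ML_i$ periods before it.

A component of model age $k$ has not been replaced during the previous $k$ cells. Its true hazard and operating cost are therefore at least $\hat h_j(k)$ and $\hat o_j(k)$ until it becomes a ghost. If $L_i>1$ and $k\ge M$, the same holds throughout the window.

Couple the processes so that a break of a non-ghost implies its failure, and let ghosts break independently. Every broken component is then renewed as required. Each renewal at a service, each service fee, and each charged period containing a failure is matched by a separate payment of the asset that is at least as large. So are the operating costs of non-ghosts. The automatic renewals cost at most $W/Q$ per period by (3).

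It remains to bound the costs caused by ghosts. Only those with $k\ge M$ matter. A ghost is renewed at the end of its cell, so the windows associated with one component are disjoint. The operating costs of ghosts are consequently at most $1/M$ times those of the asset.

For the charged periods without a failure, call a cell *shadowed* if its entire window consists of saturated periods.

*Periods in shadowed cells.* A saturated period is free of failures with probability at most $\delta$. An unsaturated period in a shadowed $i$-cell lies within $L_i$ periods after the end of a maximal run of at least $ML_i$ saturated periods. A run of length $r$ is thus followed by at most $r/M$ such periods, counting all bands together. Since $\varphi_t\ge1/2$ in saturated periods, the expected extra cost is at most

$$2(\delta+1/M)\,R\;\mathbb E\sum_t\varphi_t\le4\delta R\;\mathbb E\sum_t\varphi_t .$$

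*Ghosts in unshadowed cells.* Such a ghost causes expected charges of at most $RL_i\hat h_j(k)$. Distribute this amount evenly over its window, so that each period receives $R\hat h_j(k)/M$.

Fix a period $t$, and let $S_t$ be the sum of $\hat h_j(k)$ over the windows that contain it. These windows belong to distinct components, so $S_t\le\Lambda_t$. Each of them also contains an unsaturated period. It must therefore contain the last unsaturated period up to $t$ or the first one from $t$ on. Both have load below $1/\delta$, so $S_t\le2/\delta$. By (1), period $t$ receives at most $4R\varphi_t/(M\delta)=4\delta R\varphi_t$.

The asset pays at least $R\,\mathbb E\sum_t\varphi_t$ in setups and fees. The costs caused by ghosts are thus at most $8\delta$ times its total cost. Taking long-run averages completes the proof. □

The bound does not depend on the number of bands. This is what allows $M$ to be independent of the instance.

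### 3.3 Grouping Components into Types

For a component $j$ of band $i$ and $0\le k<H$, let

$$u_j(k)=\frac{RL_i\hat h_j(k)}{c_j},\qquad v_j(k)=\frac{L_i\hat o_j(k)}{c_j},\qquad q_j(k)=1-e^{-L_i\hat h_j(k)}.$$

Age $k$ is *$u$-hot* if $u_j(k)>\theta$, and *$v$-hot* if $v_j(k)>\theta$. Every age after a hot age is hot in the same sense.

The *type* of $j$ is the list of all these values, with hot values replaced by a special symbol and the others rounded down to multiples of $\eta$. The rounded values of type $\tau$ are written $u_\tau(k)$, $v_\tau(k)$, and $q_\tau(k)$. Types are formed within each band, and a band has at most

$$N=H(\theta/\eta+2)^{3H}$$

pairs $(\tau,k)$. A type says nothing about the size of its hot values, so these are treated pessimistically.

**Definition 4.** *The* typed model *is the cell model with the following changes.*

- *Each type $\tau$ carries a* bound *$b_\tau$ on the model ages of its components. The bound starts at zero, increases by one per cell, and returns to zero at automatic renewals. At a service it may be lowered to any value that still bounds those ages.*
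- *The* nominal load *of $\tau$ is $\sum_{j\in\tau}\hat h_j(b_\tau)$ if $b_\tau$ is $u$-hot, and $\sum_{j\in\tau}\hat h_j(k_j)$ otherwise. Independent extra charges are added for each type, so that a period of total nominal load $\lambda$ is charged with probability $1-e^{-\lambda}$.*
- *The operating cost of $\tau$ is $\sum_{j\in\tau}\hat o_j(b_\tau)$ if $b_\tau$ is $v$-hot, and is unchanged otherwise.*

Let $g_{\rm type}$ be the least expected cost per period in this model.

**Proposition 4.** $g_{\rm type}\le(1+3\delta)g_{\rm cell}+2W/Q$.

*Proof.* Let $\pi$ be an optimal deterministic policy for the cell model. For a band $i\ge1$, call every boundary between $i$-cells an *opening*. For band $0$, the openings are the starts of $1$-cells, the ends of $0$-cells with a charged period, and the services of $\pi$. A *stretch* lasts from one opening to the next.

After $\pi$ has acted at an opening, the model ages in all cells that the stretch may reach are determined. For $i\ge1$ there is only one such cell, and for $i=0$ any break ends the stretch. Call one of these cells *likely* if it is reached with conditional probability at least $1/H$. Call it *light* if bands $i,\dots,I-1$ have total load below $1/\delta$ in it. The likely cells and the light cells each form an initial segment of the stretch.

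The typed model imitates $\pi$. Its components will be no older than the simulated ones, so its breaks can be coupled to imply simulated breaks. At each opening it renews:

- the components that $\pi$ renews;
- those that under $\pi$ would be $v$-hot in a likely cell of the stretch;
- those that under $\pi$ would be $u$-hot in a likely light cell.

If the first unlikely cell is reached, which is possible only in band $0$, it renews the whole band at the start of that cell. It always keeps $b_\tau$ equal to the largest model age in $\tau$.

Suppose $b_\tau$ is $u$-hot in a likely light cell. The oldest component of $\tau$ is then $u$-hot under $\pi$ as well, so it was renewed at the opening. All components of $\tau$ therefore have the same age, and the nominal load of $\tau$ equals its actual load. The same argument applies to operating costs in every likely cell. In unlikely cells all ages in the band are equal.

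It follows that the operating costs are at most those of $\pi$, and that extra charges occur only when the simulated load is at least $1/\delta$. Such a period is uncharged in the simulation with probability at most $\delta$. Extra charges thus cost at most $2\delta g_{\rm cell}$ per period. If a service is free in the simulation only, its fee $c_0$ is covered by the simulated charge $R$.

Next consider the additional renewals at an opening. A component that is $u$-hot in a likely light cell is $u$-hot in the last such cell, where $c_j<RL_i\hat h_j/\theta$. That cell is reached with probability at least $1/H$. The components that are $v$-hot are treated in the same way. Let $\lambda_i$ be the simulated load of band $i$. The additional renewals of this band cost, in expectation and per period, at most $H/\theta$ times the average of

$$R\lambda_i\,\mathbf 1[\lambda_i+\dots+\lambda_{I-1}<1/\delta]+(\text{operating cost of band } i).$$

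Summed over $i$, the first term is at most $R\min(\sum_i\lambda_i,1/\delta)$. By (1), the total is at most $(H/\theta)(2/\delta)g_{\rm cell}=\delta g_{\rm cell}$.

Finally, a $1$-cell has at most $H$ stretches of band $0$, and each reaches an unlikely cell with probability below $1/H$. The resulting renewals cost at most $(c_0+C_0)/L_1\le2W/Q$ per period. □

## 4. Computing the Policy

The typed model still has exponentially many states. This section solves it approximately, one band at a time, and then transfers the solution to the asset.

### 4.1 A Recursion over Bands

Bands $0,\dots,i-1$ start every $i$-cell new. During the cell the higher bands have a constant nominal load $x$, called the *background*. They affect the lower bands only by charging each period independently with probability $1-e^{-x}$.

Let $G_i(x)$ be the least expected cost of an $i$-cell with background $x$, counting all charged periods and all costs of bands below $i$. Then $G_0(x)=RL_0(1-e^{-x})$ and $g_{\rm type}=G_I(0)/L_I$. What the lower bands do inside an $i$-cell has no effect on later cells, so backward induction gives

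$$G_{i+1}(x)=\min\ \mathbb E\Big[\text{own costs of band } i+\sum_{i\text{-cells}}G_i(x+\lambda)\Big].\tag{4}$$

Here $\lambda$ is the nominal load of band $i$ in the cell. The *own costs* are renewals, operating costs, and service fees, and the minimum is over policies for band $i$ during one $(i+1)$-cell.

This will be called the *band problem*. It has at most $H$ stages, and in each stage component $j$ breaks with probability $q_j(k_j)$. For $i=0$ a cell is also *flagged*, meaning that it contains a charged period, with probability $1-e^{-L_0(x+\lambda)}$.

A policy designed for background $x$ can be run under background $y$ at an extra expected cost, per $i$-cell, of at most

$$RL_i\max(e^{-x}-e^{-y},0).\tag{5}$$

If $y>x$, the controller ignores the surplus background charges. If $y<x$, it simulates the missing ones, and pays at most $c_0$ for a service where the simulation paid $R$.

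### 4.2 A Compact Model of One Band

Fix a band $i$ and write $C=C_i$ and $\zeta=\eta^2/N$. A component is *large* if $c_j>\zeta C$, and *small* otherwise. There are fewer than $1/\zeta$ large components.

The *compact model* keeps the large components and the bounds $b_\tau$. It replaces the small components by masses $z(\tau,k)$, measured in replacement cost. Initially $z(\tau,0)$ is the total cost of the small components of type $\tau$. The rules of the band problem change as follows.

- In each cell a fraction $q_\tau(k)$ of $z(\tau,k)$ breaks. It is paid for and moved to age zero without a service. The remainder ages by one.
- A service renews a chosen fraction of each mass. The fractions are multiples of $\eta$, and must equal $1$ for ages above the new bound $b_\tau$.
- If $b_\tau$ is not $u$-hot, the masses of type $\tau$ contribute $\sum_kz(\tau,k)u_\tau(k)/(RL_i)$ to the load. If it is not $v$-hot, they cost $\sum_kz(\tau,k)v_\tau(k)$ per cell. Types with hot bounds contribute the same sums as in Definition 4. The resulting load of the band is denoted by $\bar\lambda$.
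- For $i=0$, a cell is flagged if a large component breaks or an independent event occurs, with total probability $1-e^{-L_0(x+\bar\lambda)}$.

The last cell ends with the automatic renewal, at cost $C$, as before. The decision tree of this model has depth at most $H$, and its branching is bounded in terms of $\delta$. Its nodes play the role of artificial states, and their number is bounded independently of the asset.

**Proposition 5.** *The band problem and its compact model can each imitate any finite-cost policy of the other in such a way that*

$$\mathbb E[\text{own costs of the imitator}-\text{own costs of the imitated}]+RL_i\,\mathbb E\sum_{i\text{-cells}}\big|e^{-\lambda}-e^{-\bar\lambda}\big|\le C .$$

*Proof.* The two processes share the breaks and renewals of large components and use the same bounds $b_\tau$. Let $Z(\tau,k)$ be the total cost of the small components of type $\tau$ and model age $k$ in the band problem, and let $\Delta=\|Z-z\|_1$. Moving equal fractions of $Z$ and $z$ to age zero does not increase $\Delta$, and neither does ageing.

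Consider first the breaks in a cell, followed by the compulsory renewals. The broken part of $Z(\tau,k)$ has mean within $\eta Z(\tau,k)$ of $q_\tau(k)Z(\tau,k)$, and variance at most $\zeta CZ(\tau,k)$. By the Cauchy–Schwarz inequality, its expected deviations from $q_\tau(k)Z(\tau,k)$ sum to at most $\eta C+\sqrt{N\zeta}\,C=2\eta C$.

Consider next the voluntary renewals. The imitator services whenever the imitated process does.

- If the compact model is the imitator, it uses the fractions renewed in the band problem, rounded up to multiples of $\eta$. It uses fraction $1$ where $Z(\tau,k)=0$.
- If the band problem is the imitator, it greedily selects components whose total cost is within $\zeta C$ of the prescribed fraction of $Z(\tau,k)$. It selects all of them when the fraction is $1$.

In both cases the bounds $b_\tau$ are respected and the total rounding error is at most $\eta C$. A misplaced mass increases $\Delta$ by at most twice its size. Hence $\mathbb E\Delta\le6H\eta C$ at all times.

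The loads differ only through small components of types whose bound is not $u$-hot. Let $d$ be the absolute difference between these contributions. Then $|e^{-\lambda}-e^{-\bar\lambda}|\le d$ and $RL_id\le\theta\Delta+\eta C$. The operating costs of a cell likewise differ by at most $\theta\Delta+\eta C$.

For $i=0$ the flags can be coupled to disagree with probability at most $L_0d$. A disagreement costs at most $c_0\le R$, which adds at most another $\theta\Delta+\eta C$. The compulsory and voluntary renewals differ in expected cost by at most $\mathbb E\Delta+2\eta C$ and $\mathbb E\Delta+\eta C$, respectively.

Over at most $H$ cells these five terms sum to at most $H(30\theta H+6)\eta C\le C$. □

To tabulate the recursion, put $\kappa=1+\delta/I$. Let the grid $X$ consist of $0$ and the points $x\in(0,\infty]$ with $1-e^{-x}=\kappa^{-r}$, for $r=0,1,\dots$ up to the first $r$ with $R\kappa^{-r}\le W/(QI)$. Since $W\ge c_1/l_1$, the size of $X$ is polynomial in $\sigma$ and $1/\delta$.

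Let $y^+$ be the least point of $X$ not below $y$. From (5) and $G_i(y)\ge RL_i(1-e^{-y})$ one gets

$$G_i(y^+)\le\kappa\,G_i(y)+L_iW/(QI).\tag{6}$$

Set $\hat G_0=G_0$. For $x\in X$, let $\hat G_{i+1}(x)$ be the optimal value of the compact model of band $i$ when each cell costs $\hat G_i((x+\bar\lambda)^+)$ in addition to the own costs. Finally, let

$$\hat g=\hat G_I(0)/L_I+2W/Q .$$

**Proposition 6.** *The solutions of the compact models define a policy for the typed model whose expected cost per period is at most $\hat g$. Moreover, $\hat g\le(1+2\delta)g_{\rm type}+5W/Q$.*

*Proof.* Let $E_0=0$ and $E_{i+1}=E_i+C_i/L_{i+1}+W/(QI)$. By (3), $E_I\le2W/Q$. The following claims are proved by induction on $i$, for all $x\in X$:

(a) $\hat G_i(x)\le\kappa^i\,(G_i(x)+E_iL_i)$;

(b) the compact solutions give a policy for an $i$-cell with background $x$ whose expected cost is at most $\hat G_i(x)+E_iL_i$.

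Both are trivial for $i=0$.

For (a), let the compact model imitate a policy that is optimal in (4). By the induction hypothesis, (6), and (5), a cell costs at most

$$\kappa^{i+1}\Big(G_i(x+\lambda)+RL_i\big|e^{-\lambda}-e^{-\bar\lambda}\big|+L_iW/(QI)+E_iL_i\Big).$$

Summing over cells and applying Proposition 5 proves (a) for $i+1$.

For (b), let band $i$ imitate the optimal compact policy. In each $i$-cell the lower bands use their policy for background $(x+\bar\lambda)^+$, while the actual background is $x+\lambda$. By (5), this costs at most $\hat G_i((x+\bar\lambda)^+)+E_iL_i+RL_i|e^{-\lambda}-e^{-\bar\lambda}|$. Proposition 5 now proves (b) for $i+1$.

Taking $i=I$ and $x=0$, and noting that $\kappa^I\le1+2\delta$, gives the result. □

### 4.3 Returning to the Asset

The models are optimistic in two ways: they delay wear, and they postpone the stop caused by a failure to the end of a cell. Both can be corrected by running the model slightly faster than real time.

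**Proposition 7.** *Suppose that $L_0=1$ or $\hat g\le8W$, and let*

$$U_1=\frac{1+6\delta}{1-2\delta}\Big(\hat g+\frac W{Q^2}\Big)+6\delta^3W .$$

*There is a policy $\pi_1$ for the new asset whose expected cost over any $r$ consecutive periods is at most $(r+2L_I)U_1$.*

*Proof.* Replace each loose component when it fails and at all multiples of the largest power of two not exceeding $t_j$. Since $t_j>L_1/Q$, (2) and (3) bound the cost per period by $4\delta^3W+2Qc_0/L_1\le6\delta^3W$, setups included. Over $r$ consecutive periods it is at most $(r+L_I)\,6\delta^3W$. The rest of the proof concerns the other components.

*The policy.* The asset imitates consecutive copies of the typed model under the policy of Proposition 6. Each model period is either *played*, that is, matched with the next real period, or *skipped*, that is, simulated while no real time passes.

A component of a band with $L_i>1$ is *covered* if its model age is at least $k_0=2M/\delta$ and it has not yet failed while covered in its current cell. Otherwise it is *exposed*. If $L_0=1$, the components of band $0$ are always covered.

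If $L_0=1$, the last $\delta L_1$ periods of each $1$-cell are skipped. If $L_0>1$, the last $\delta L_0$ periods of each $0$-cell are skipped, and so is the remainder of a $0$-cell after any covered component fails. Thus an $i$-cell with $L_i>1$ has at most $(1-\delta)L_i$ played periods.

Between two played periods the controller replaces the failed components and those that the model renews. There is one exception. A component that failed while covered has already been replaced, and is not replaced again for the renewal at the end of that cell.

*Covered components.* If $L_i>1$, a component of model age $k$ has true age below $(k+2)(1-\delta)L_i$. For $k\ge k_0$ this is at most $(k-M)L_i$. If $L_i=1$, its true age is at most $k$. A covered component therefore has hazard at most $\hat h_j(k)$ and operating cost at most $\hat o_j(k)$. The latter is finite, so its lifetime is respected.

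Couple the processes so that the failure of a covered component implies a break. The replacements at covered failures and at model renewals are then paid for by the renewal costs of the model. Each period with a covered failure is charged in the model.

A service of band $0$ that follows a covered failure in the same cell takes place at the same real stop. Any other service of band $0$ needs at most one setup, for which the model has paid $c_0$ or an otherwise unused charge $R$. All remaining renewals occur at ends of $1$-cells, and need one setup per $L_1$ model periods.

*Exposed components.* Their failures are independent of the simulation. A period of exposure at age $a$ costs at most $\rho_j(a)$ in expectation. An exposed component has true age below $(k_0+1)L_i\le3\delta QL_i$.

If $i\ge1$, this age is below $t_j$, and the component is exposed for at most $3\delta QL_i$ periods per model renewal. By (2) and $t_j>QL_i$, the cost is at most $6\delta c_j$ per renewal.

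If $i=0$ and $L_0>1$, the age is below $t_0$, because $t_0\ge QL_0$. Exposure occurs only in the $k_0$ cells that follow a service or the start of a $1$-cell. By (2) for $j=0$, all components of the band together cost at most $6\delta c_0$ per such event. Each service has cost the model at least $c_0$, as a fee or as a charge. In both cases lifetimes are respected.

*Total cost.* Conditionally on the past, one copy of the model produces an expected real cost of at most $(1+6\delta)(\hat g+c_0/L_1)L_I$.

If $L_0>1$, the expected fraction of periods skipped because of failures is at most $L_0\hat g/R$. Since $L_0\le c_0/(QW)$, this is at most $8/Q\le\delta$. In all cases a copy therefore has at least $(1-2\delta)L_I$ played periods in expectation.

The copies that meet $r$ given consecutive periods all start within a fixed interval of length $r+L_I$. Whether a copy starts in that interval is known when it starts, and the copies that do so last at most $r+2L_I$ real periods in total. Summing the conditional bounds over these copies and using (3) proves the claim. □

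### 4.4 The Algorithm

Algorithm 1 collects the steps.

**Algorithm 1** Approximation scheme for multicomponent replacement

**Require:** an asset and a parameter $\delta$
**Ensure:** a policy and an upper bound $U$ on its average cost

1. Compute $\pi_0$ and $U_0$.
2. Compute the time scales, the lengths $L_i$, the bands, and the types.
3. For $i=0,\dots,I-1$ and each $x\in X$, compute $\hat G_{i+1}(x)$ by backward induction in the compact model of band $i$.
4. Compute $\hat g$ and $U_1$. If $L_0>1$ and $\hat g>8W$, set $U_1=\infty$.
5. Return $(\pi_0,U_0)$ or $(\pi_1,U_1)$, whichever has the smaller bound.

*Proof of Theorem 1.* The returned policy starts by replacing all components. Its bound is valid by Proposition 7 and the definition of $U_0$.

If $U_0\le g^*/(1-2\delta)$, then $U=(1+O(\delta))g^*$. Otherwise $W\le5g^*/\delta^2$ by Proposition 2(i), and Propositions 3, 4, and 6 give

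$$\hat g\le(1+2\delta)(1+3\delta)(1+8\delta)g^*+O(W/Q)=(1+O(\delta))g^* .$$

If $L_0>1$, then $t_0\ge T\ge2$, and Proposition 2(ii) gives $\hat g\le2g^*\le8W$. Hence $U_1$ is finite and equals $(1+O(\delta))g^*$. It suffices to take $\delta$ proportional to $\varepsilon$.

The algorithm solves $I|X|$ compact models, each of size bounded in terms of $\delta$. A decision of $\pi_1$ simulates at most $L_I\le HQl$ model periods and looks up the stored compact policies. Both take $f(\varepsilon)\sigma^{O(1)}$ operations. □

The number $H$ is exponential in a polynomial of $1/\varepsilon$. Passing to $N$, and then to the size of a compact model, adds one exponential each. This is why $f$ is triply exponential.

## 5. Discounted Costs and Exact Solutions

This section extends the guarantee to discounted costs and shows that an exact solution is intractable.

### 5.1 Discounted Costs

Barreto et al. (2014) use a discount factor $\gamma=0.999$ with lifetimes of about ten periods. The next result covers the regime in which the horizon $1/(1-\gamma)$ is long compared with the lifetimes.

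**Proposition 8.** *Let $\varepsilon\le1/4$ and $(1-\gamma)l\le\varepsilon$. Within time bounds of the form given in Theorem 1, one can obtain a policy whose expected discounted cost is at most $1+6\varepsilon$ times the optimum, from every initial state.*

*Proof.* The process starts with a replacement decision. A fee already due is the same for all policies and can be ignored. Let $S=c_0+\sum_{j\ge1}c_j$. Every component is replaced at least once in any $l$ periods, so $S\le lg^*\le\varepsilon g^*/(1-\gamma)$.

Let $V$ be the optimal discounted cost of the new asset. By imitation, no initial state has a smaller optimal cost. Run the corresponding policy, and after each period replace everything and restart with probability $1-\gamma$. The average cost is at most $(1-\gamma)(V+S)$, so $V\ge(1-\varepsilon)g^*/(1-\gamma)$.

The policy of Theorem 1 costs at most $(r+2L_I)U$ over any $r$ consecutive periods. For $\pi_1$ this is Proposition 7. For $\pi_0$ it follows by applying the last paragraph of that proof to the lives of each component.

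Take $r=\lceil2L_I/\varepsilon\rceil$, and simulate this policy for a number of periods drawn uniformly from $\{0,\dots,r-1\}$. Each later simulated period has expected cost at most $(1+\varepsilon)^2g^*$. Now replace all real components and imitate the simulation. The discounted cost is at most $((1+\varepsilon)^2+\varepsilon)g^*/(1-\gamma)$, which is at most $(1+6\varepsilon)V$. □

### 5.2 Exact Solutions

Two classical results are needed. By a theorem of Rogers, the density of a union of residue classes with given moduli is smallest when all the residues are zero (Halberstam & Roth, 1966, Chap. V). By a theorem of Linnik (1944), the least prime in a coprime residue class modulo $q$ is at most $q^{O(1)}$.

**Proposition 9.** *Computing $g^*$ exactly is #P-hard, even without random failures or operating costs.*

*Proof.* Take a graph with $k$ vertices and at least one edge, and assign distinct primes $m_v$ to its vertices. Let $B=\prod_vm_v$. For each edge $uv$ create a component with lifetime $m_um_v$ and replacement cost $Bl$. Set $c_0=1$. Let $d$ be the density of the integers divisible by some lifetime.

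Replacing components only at expiry costs $d+\sum_jBl/l_j$ per period, and this is optimal. Indeed, an early replacement wastes at least one period of life, which is worth $Bl/l_j\ge B$. A block of $B$ periods with no early replacement has at least $dB$ setups, by Rogers' theorem. Thus $g^*$ determines $d$.

By the Chinese remainder theorem,

$$(1-d)B=\sum_{A\text{ independent}}\ \prod_{v\notin A}(m_v-1).$$

If every $m_v\equiv2\pmod r$, this is congruent modulo $r$ to the number of independent sets. For an odd prime $r$, choose a prime $r'$ with $k+r<r'\le2(k+r)$. For $v=1,\dots,k$, let $m_v$ be the least prime congruent to $2$ modulo $r$ and to $v$ modulo $r'$. These primes are distinct, and by Linnik's theorem the instance has polynomial size.

Using the first $k$ odd primes $r$ determines the number of independent sets, whose computation is #P-hard (Provan & Ball, 1983). □

## 6. Related Work

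This section compares the result with earlier work and identifies the ideas borrowed from it.

### 6.1 Maintenance Models

Dekker, Wildeman, and van der Duyn Schouten (1997) and de Jonge and Scarf (2020) survey multicomponent maintenance. Haurie and L'Ecuyer (1982) and Özekici (1988) establish structural properties of optimal policies. Time aggregation (Arruda & Fragoso, 2011) and PISF reduce the size of the MDP, but remain exponential in the number of components.

Larger systems have been approached through stochastic programming (Zhu, Xiang, & Zeng, 2019), lower-bounding procedures (Laksman, Strömberg, & Patriksson, 2020), and decomposition (Bittar, Carpentier, Chancelier, & Lonchampt, 2020). These methods are far more practical than Algorithm 1, but they do not guarantee a prescribed relative error in polynomial time.

### 6.2 Approximation Algorithms

The closest worst-case results concern deterministic problems. Almgren et al. (2012) prove NP-hardness for a finite horizon with time-dependent costs. Levi et al. (2014) give constant-factor algorithms for modular systems with fixed component lives.

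The joint replenishment problem also has a shared setup cost. Approximation schemes are known for its versions with deterministic stationary demand (Nonner & Sviridenko, 2013; Segev, 2025). In those problems the stops are scheduled in advance. Here they are partly random, their rate depends on all earlier decisions, and the benchmark is an adaptive policy.

Several ingredients of the proof are standard. The power-of-two schedules follow Roundy (1985), and the choice of offset is the shifting technique of Hochbaum and Maass (1985). Rescaling time to absorb rounding errors is common in scheduling (Afrati et al., 1999). The masses of Section 4.2 are a mean-field approximation (Gast, Gaujal, & Le Boudec, 2012). Cycle lengths built from primes appear in the hardness proof of Cohen-Hillel and Yedidsion (2018). The parts specific to this paper are the policy-independent time scales, the treatment of saturation and hot components, and the recursion over bands through a single load.

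## 7. Conclusion

The multicomponent-replacement problem with independent, ageing components admits an efficient polynomial-time approximation scheme. Its transition matrices need not have any accurate factorization of small order, and its exact optimal cost is #P-hard to compute. Even so, a near-optimal policy can be assembled from a logarithmic number of compact models, each of a size that depends only on the accuracy.

Several questions remain. The proof does not cover failure probabilities that depend on other components, as in the full model of Barreto et al. (2014). Nor does it cover failure rates that decrease with age, or horizons shorter than those of Proposition 8. It is also open whether the running time can be made polynomial in $1/\varepsilon$, which Proposition 9 does not exclude.
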